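# A Birthday Barrier for Gossip Computation of Arbitrary Functions with Black-Box Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast $n$ nodes, each contacting one uniformly random node per slot, can evaluate a function whose computation schema is a binary tree. The $K$ operands have $\Theta(\log n)$ bits and start at distinct nodes. The operations are black boxes, which a node may query up to $n$ times per slot. Sums and maxima take $O(\log n)$ slots in such a network.

We prove that, for every schema, every bounded-error algorithm with $S$ bits of memory per node needs $\tilde\Omega(K/(S^2\sqrt n))$ slots. The algorithm may use any coding and may perform any operation at any node. For polylogarithmic memory this is tight, up to logarithmic factors, for the OR of tests on disjoint pairs of operands. With unlimited memory, polylogarithmic messages and $K=\Theta(n)$, the lower bound is $\tilde\Omega(n^{1/6})$.

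We also separate the two scenarios of Gillani, Vyavahare and Bagchi under push communication with short packets. If each operation is tied to its own node, the optimal time is $\tilde\Theta(K)$. If not, a schema of height $h$ can be evaluated in $\tilde O(h\sqrt n)$ slots with $\tilde O(\sqrt n)$ memory.

## 1 Introduction

Gossip suits sensor networks because it needs no routes: a node simply talks to a random neighbour. It computes sums and maxima in logarithmic time, since any two partial results that meet can be combined. In a general function, each operand has just one partner.

Gillani, Vyavahare and Bagchi [1] gave random walk algorithms for such functions, described by binary trees. On random regular graphs their bounds for one evaluation are $O(hn\log K)$, exponentially larger than the time for a sum. They also asked whether it helps to let every node perform every operation (the *flexible* scenario), rather than fixing a node for each (the *fixed* scenario).

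Is the exponential gap inherent in gossip? For algorithms that only copy operands, the birthday paradox suggests that it is: two operands need about $\sqrt n$ copies each before they meet. A general algorithm, however, has no copies to count. It can mix operands, encrypt them and release the keys later, or gather information a fraction of a bit at a time. It also need not decide in advance where two operands will meet. We show that with small memory none of this beats the birthday bound by more than logarithmic factors.

**Our contributions.** All results concern one evaluation with black-box operations, and the lower bounds are for the complete graph.

1. We prove a lower bound of $\tilde\Omega(K/(S^2\sqrt n))$ slots for every schema and every algorithm with memory $S$. For $K=\Theta(n)$ and short messages, it gives a polynomial bound even with unlimited memory.
2. We match this bound, with polylogarithmic memory, for the OR of tests on disjoint pairs.
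3. We show that the optimal push algorithm with short packets in the fixed scenario takes $\tilde\Theta(K)$ slots.
4. We give a flexible push algorithm for regular graphs whose time is governed by the intersection time of two random walks. For shallow schemas with $K=\Theta(n)$ on the complete graph, it is quadratically faster, up to logarithms, than every fixed push algorithm with short packets.

**Related work.** Gossip algorithms for sums and related aggregates appear in [2, 3], and centrally planned computation of tree schemas in [4]. Su and Vu [5] approximate frequency moments by gossip. They compute them exactly in $n^{o(1)}$ rounds on expanders when nodes can choose their links. Our lower bounds rely on the absence of that choice.

Lower bounds for noiseless rumour spreading are at most logarithmic in time [6, 7], while the polynomial bounds of [8] come from noise. The closest analogue of our results is the $\sqrt n$ delay bound of Neely and Modiano [9] for two-hop relaying under random contacts. It concerns copies of packets with prescribed destinations. We know of no earlier bound that allows both arbitrary coding and an arbitrary meeting place.

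Our algorithms use known ideas: token splitting as in [5], the trails of rumour routing [10], and the intersection times of Peres, Sauerwald, Sousi and Stauffer [11]. The lower bounds borrow Tao's entropy-increment argument [12] and a sampling argument in the style of Katz and Trevisan [13].

**Paper organization.** Section 2 describes the model, Section 3 the algorithms and Section 4 the results. Section 5 contains the proofs, and Section 6 lists what remains open.

## 2 Modelling Assumptions and Computation Scenarios

### 2.1 Network and Computation Model

**The network model.** There are $n$ nodes, with $n$ large. In each slot every node contacts a uniformly random neighbour, its *target*, independently of everything else. Except in Theorem 4, the graph is complete with a loop at each node. We consider two communication rules.

- **Push**, the rule of [1]. A node composes a packet of at most $B$ bits before its target is drawn, and the packet is delivered to the target. Each end may then learn the other's name.
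- **Exchange.** The two ends of a contact learn each other's names and hold any conversation of at most $B$ bits, based on their memories at the start of the slot. This includes push and pull.

**The model of computation in the network.** At the end of a slot, a node updates its memory from everything it has seen in that slot, and keeps at most $S$ bits. Local computation is unrestricted. Nodes know $n$, their names, the slot number, the schema and the positions of the sources and the sink, and they share a random string. None of this counts towards $S$.

Put $b=\lceil64\log_2n\rceil$ and $M=2^b$. We assume $S,B>b$, and either may be infinite.

### 2.2 The Binary Tree Function Schema

A schema is a rooted tree of height $h$ with $K$ leaves, $2\le K\le n$, in which every internal node has two children. Values have $b+1$ bits. The leaves are operands, initially stored at distinct source nodes, and each internal node carries a binary operation.

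The operations are *black boxes*. A network node learns the result on a pair of values by querying that pair, and it makes at most $n$ queries per slot. It may query any values, including guesses. An algorithm *computes the schema* if, for all operations and operands, the sink outputs the value of the root with probability at least $2/3$.

A basic example, of the same shape as $x_1x_2+x_3x_4$, is the *pair test*
$$\chi_1(X_1)\vee\dots\vee\chi_N(X_N).$$
Here $X_1,\dots,X_N$ are disjoint pairs of $b$-bit operands at $2N$ distinct sources, and the $\chi_i$ are black-box predicates. We call the index $i$ a *test*, and write $(i,a)$ for the query $\chi_i(a)$.

### 2.3 In-network Computation Scenarios

**The Fixed model.** A one-to-one map $\phi$ assigns each operation or predicate to the only network node that can query it.

**The Flexible model.** Every node can query every operation or predicate.

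## 3 Our Algorithms

Both algorithms use push in the flexible model, with packets of $O(\log n)$ bits. Each stage or walk step below is allotted $C\log n$ slots, for a large constant $C$, during which nodes send their waiting packets one at a time.

### 3.1 Split Random-Compute Algorithm

This algorithm solves the pair test. It handles the tests in batches of at most $\lceil\sqrt n\rceil$. Let $r$ be least with $2^r\ge4\sqrt{n\ln n}$. For each batch:

1. In each of $r$ stages, every copy of an operand of the batch is replaced by two copies, each pushed to a random node.
2. A node holding both operands of a test queries it, and raises a flag if the answer is 1. All copies are then erased.

Finally, flagged nodes push the flag for $O(\log n)$ slots, and every node that receives it becomes flagged. The sink outputs its flag.

### 3.2 Trail Random-Compute Algorithm

This algorithm evaluates any schema. Each leaf has an independent lazy random walk starting at its source. The value of a schema node travels on the walk of its rightmost leaf. For a parameter $L$, and for $j=1,\dots,h$:

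1. For $L$ steps, the left operand of each operation of height $j$ leaves a copy at every node it visits. It is then dropped.
2. During the next $L$ steps, the right operand is replaced by the result as soon as it is at a node holding such a copy. The copies are then erased.

The value of the root then leaves copies for $L$ steps. After that, every node launches $\lceil3\ln n\rceil$ empty packets on independent lazy walks of $L$ steps. They pick up the value when they pass a copy, and the sink reads it from any packet that carries it.

## 4 Performance Metric and Our Results

Our metric is the *computation time* $T$, the number of slots after which the sink outputs. Below, $c>0$ is an absolute constant, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. "With high probability" means with probability $1-O(1/n)$.

**Theorem 1 (Flexible model lower bound).** *On the complete graph, suppose an exchange algorithm in the flexible model computes some schema with $K$ leaves, or the pair test with $N=\lfloor K/2\rfloor$, in $T$ slots. Then*
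$$T\ge\frac{cK}{S^2\sqrt n\,\log^5n}\quad\text{for every }B,\qquad T\ge c\left(\frac{K}{B^2\sqrt n\,\log^7n}\right)^{1/3}\quad\text{for every }S.$$

**Theorem 2 (Tightness for the pair test).** *On the complete graph, Split Random-Compute solves the pair test with high probability in $O((1+N/\sqrt n)\log^2n)$ slots, with $S=O(\log^2n)$.*

**Theorem 3 (Fixed model computation time).** *On the complete graph, for every schema with $K$ leaves and every $\phi$, a push algorithm in the fixed model needs $T\ge cK/B$, even with unlimited memory. Time $O(K\log n)$ suffices, with $S,B=O(\log n)$.*

The *intersection time* $t_I$ of a graph is the maximum, over starting points, of the expected first $t$ at which the sets visited up to time $t$ by two independent lazy walks intersect.

**Theorem 4 (Flexible model upper bound).** *On a connected regular graph, Trail Random-Compute with $L=\lceil2t_I\rceil\lceil3\log_2n\rceil$ computes any schema with high probability in $O(h\,t_I\log^2n)$ slots, with $S=O(t_I\log^3n)$.*

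**Discussion and examples.** For lazy walks on regular graphs, $t_I\le2t_{\rm hit}$ and $t_I=O(\sqrt n\,t_{\rm unif}^{3/4})$, where $t_{\rm unif}$ is the uniform mixing time [11, Remark 1.4 and Proposition 1.8]. On complete graphs, expanders and hypercubes, Theorem 4 therefore gives $\tilde O(h\sqrt n)$ in place of the $\tilde O(hn)$ of [1], at the price of storing trails.

The table summarises the complete graph, for $K=\Theta(n)$ and polylogarithmic $B$ and $h$.

| Function | Scenario | Memory | Lower bound | Upper bound |
|---|---|---|---|---|
| Pair test | Flexible | polylog | $\tilde\Omega(\sqrt n)$ | $\tilde O(\sqrt n)$ |
| Any schema | Flexible | polylog | $\tilde\Omega(\sqrt n)$ | $\tilde O(n)$ |
| Any schema | Flexible | unlimited | $\tilde\Omega(n^{1/6})$ | $\tilde O(\sqrt n)$ |
| Any schema | Fixed, push | unlimited | $\tilde\Omega(n)$ | $\tilde O(n)$ |

## 5 Proofs

### 5.1 Preliminaries

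Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats. We use the entropy inequality
$$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f.\tag{1}$$

Let $\mathrm{Hel}(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is jointly convex, and its square root is a metric. It is at most $\mathrm{KL}(P\|Q)$ and at most twice the total variation distance. The identity $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$ gives
$$\mathbb E_Pf-\mathbb E_Qf\le\|f\|_\infty\mathrm{Hel}(P,Q)+2\sqrt{\mathrm{Hel}(P,Q)\,\mathbb E_Qf^2}.\tag{2}$$
In particular, $P(E)\le2Q(E)+2\,\mathrm{Hel}(P,Q)$ for every event $E$.

**Lemma 1.** *In either scenario, an algorithm for a schema with $K$ leaves solves a pair test with $N=\lfloor K/2\rfloor$. When an algorithm for the pair test is run with all predicates zero, it makes each query $(i,X_i)$ with probability at least $1/3$.*

*Proof.* Regard a value as a $b$-bit word and an alarm bit, with alarms zero at the leaves. Call a schema node odd if its subtree has an odd number of leaves.

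Let each operation output the OR of its children's alarms. If exactly one child is odd, it passes on that child's word; otherwise its word is zero. If both children are odd, it also raises the alarm when a predicate $\chi_i$ holds on their words. By induction there are $\lfloor K/2\rfloor$ nodes of this last kind, and they test disjoint pairs of operands. The root's alarm is the pair test.

Changing $\chi_i$ at the single point $X_i$ changes the correct output. It does not change the run unless $(i,X_i)$ is queried. So that query has probability at least $2/3-1/3$. ∎

In both lower bounds, all predicates are zero and $X=(X_1,\dots,X_N)$ is uniform. An unused operand is fixed. The *input* of a node is its operand, if it has one.

**Lemma 2.** *Let $U$ be any discrete random variable, possibly dependent on $X$.*

*(a) If $U$ determines lists $\mathcal L_i$ of size at most $M^{3/2}$, then $\mathbb E\,\#\{i:X_i\in\mathcal L_i\}\le H(U)+1$.*

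*(b) If, for each node $v$, $U$ and the input of $v$ determine lists $\mathcal L_{i,v}$ of size at most $M^{1/4}$, then $\mathbb E\,\#\{i:X_i\in\bigcup_v\mathcal L_{i,v}\}\le4(H(U)+1)$.*

*Proof.* (a) Apply (1) to the count, with $P$ the law of $(X,U)$ and $Q$ the product of its marginals. The divergence is at most $H(U)$. The exponential moment is at most $(1+eM^{-1/2})^N\le e$.

(b) Reveal each operand independently with probability $1/2$. The nodes whose inputs are now known supply, for each hidden operand, a list of at most $nM^{1/4}\le M^{1/2}$ values. Apply the argument of (a) conditionally on what is revealed. In expectation, at most $H(U)+1$ hidden operands lie in their lists.

If $X_i\in\mathcal L_{i,v}$, choose an operand of $X_i$ that $v$ does not hold. With probability at least $1/4$, it is hidden and the input of $v$ is known. ∎

### 5.2 Lower Bound for the Flexible Model

A *matching process* has a fixed sequence of steps. Step $t$ has two fixed disjoint sets of nodes, its *sides*, each of size $n_t\ge1$. They are matched by a uniform bijection $\pi_t$, independent of $X$ and of the other steps.

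A *site* $x$ is an occurrence of a node in a step, and $\bar x$ is the site matched to it. An *edge* is any pair of sites on opposite sides of a step, matched or not.

Each site has a $\sigma$-bit state $s_x$, which includes the name of its node. A node's first state is a function of its input. Its next state after site $x$ is a function of $(s_x,s_{\bar x})$. Queries are attached to inputs and to sites, and are functions of the input and of $(s_x,s_{\bar x})$ respectively. Put
$$\Lambda=1+\sum_t\sqrt{n_t}.$$

**Proposition 1.** *Suppose a matching process has $\sigma\ge b$, at most $2n^2$ sites and at most $n^3$ queries. If the expected number of $i$ for which $(i,X_i)$ is queried is at least $N/4$, then $N=O(\sigma^2b\Lambda)$.*

*Proof of Theorem 1, assuming Proposition 1.* We may assume $1\le T\le n$. Halve the node set recursively, as evenly as possible. The *type* of a contact $u\to v$, $u\ne v$, is the ordered pair of sibling parts that contain $u$ and $v$. Order the contacts of each type into each node uniformly at random, and call a contact's position its *rank*.

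For each slot, reveal the type and rank of each node's own contact, or the fact that it is a loop. Also reveal how many contacts of each type every node receives. All outcomes consistent with these data are equally likely.

Hence the senders of a given type and rank $j$ are matched uniformly with the nodes that receive at least $j$ contacts of that type. These matchings are independent and have disjoint sides. Take the nonempty ones as steps, slot by slot.

With probability $1-o(1)$, no node ever receives more than $\log_2n$ contacts in a slot. On this event, the types at depth $d$ of the halving give at most $2^{d+1}\log_2n$ steps per slot. The expected number of contacts of those types is at most $2n/2^d$ per slot. By Cauchy–Schwarz, each depth and slot contributes $O(\sqrt{n\log n})$ to the expectation of $\Lambda$ on this event.

So with probability at least $11/12$, the event holds and $\Lambda=O(T\sqrt n\log^{3/2}n)$. By Lemma 1, we can fix such revealed data and the shared random string so that at least $N/4$ of the queries $(i,X_i)$ are made in expectation.

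Let a state consist of the node's name, its memory at the start of the slot, and the names and start-of-slot memories of its earlier partners in that slot. Attach a node's queries in each slot to its last site up to the end of that slot, or to its input if there is none. This is a matching process with $\sigma=O(S\log n)$, and Proposition 1 gives the first bound.

On the same event, a node's whole history has $O(TB\log n)$ bits and can replace its memory. Substituting this for $S$ gives the second bound. ∎

We now prove Proposition 1. We first condition on everything that is widely known in the network. We then show that knowledge of $X_i$ rarely appears in one jump (Lemma 5) and rarely builds up gradually (Lemma 6).

**Conditioning on what is widely known.** Let $\omega=(X,\pi_1,\pi_2,\dots)$. For each side $A$, let $O_A$ be the state of an independently chosen uniform site of $A$.

**Lemma 3.** *There is a function $Z$ of $\omega$ with $H(Z)\le2\sigma\Lambda$ such that*
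$$I(O_A;Y\mid Z)\le H(Y)/\sqrt{|A|}$$
*for every side $A$ and every function $Y$ of $\omega$ and independent auxiliary randomness.*

*Proof.* There are finitely many partitions of the set of outcomes. Choose one, $Z$, that maximises
$$\sum_A\sqrt{|A|}\,I(O_A;Z)-H(Z).$$
The maximum is nonnegative, so $H(Z)\le2\sigma\Lambda$. If $Y$ is a function of $\omega$, comparison with $(Z,Y)$ gives $\sum_A\sqrt{|A|}\,I(O_A;Y\mid Z)\le H(Y)$. For general $Y$, condition on the auxiliary randomness, which can only increase this mutual information, and average. ∎

The variable $Z$ depends on the future, so it biases the matchings. Let $\mathcal F_t=(X,Z,\pi_1,\dots,\pi_{t-1})$. Let $\kappa_t$ be the expected divergence from uniform of the law of $\pi_t$ given $\mathcal F_t$. Then $\kappa_t=I(\pi_t;Z\mid X,\pi_{<t})$, so
$$\sum_t\kappa_t\le H(Z)\le2\sigma\Lambda.\tag{3}$$

**Informed sites and discarded tests.** We measure knowledge by posterior probabilities.

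- A site $x$ is *informed* about $(i,a)$ if $\mathbb P(X_i=a\mid s_x,Z)\ge M^{-1/2}$.
- An edge $xy$ is *sharp* for $(i,a)$ if $\mathbb P(X_i=a\mid s_x=s,\ s_{\bar x}=s',\ Z=z)\ge M^{-1/4}$, evaluated at $(s,s',z)=(s_x,s_y,Z)$. It is not sharp if the conditioning event is null. Since states contain names, this is symmetric in $x$ and $y$.
- An input is *sharp* for $(i,a)$ if $X_i=a$ has probability at least $M^{-1/4}$ given that input and $Z$.

When $a$ is omitted, we mean $a=X_i$.

A site of step $t$ is *marked* for $i$ if it is informed or lies on at least $\sqrt{n_t}$ sharp edges. A sharp edge with no marked end is *light*. If step $t$ has $m_t(i)$ marked sites and $\lambda_t(i)$ light edges, put
$$\ell_t(i)=\frac{m_t(i)}{\sqrt{n_t}}+\frac{\lambda_t(i)}{n_t}.$$
A matched edge is an *accident* for $i$ if both its ends are informed, or if it is sharp and neither end is informed.

Fix $k\ge1$ and $0<\varepsilon\le1$, to be chosen at the end. Tests are permanently discarded by four rules.

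- **(D1)** At the start, discard $i$ if some input is sharp for it.
- **(D2)** Before step $t$, discard $i$ if $\sum_{r\le t}\ell_r(i)>\varepsilon$.
- **(D3)** Next, go through the sites of step $t$ in a fixed order. If a site is informed about more than $k$ remaining tests, discard those tests. The tests left afterwards are *live* in step $t$.
- **(D4)** After step $t$, discard each live test that had an accident in it.

The live tests are determined by $\mathcal F_t$. By (D2),
$$\sum_t\sum_{i\text{ live}}\ell_t(i)\le\varepsilon N,\qquad \frac{m_t(i)^2+\lambda_t(i)}{n_t}\le\ell_t(i)\ \text{ for live }i.\tag{4}$$

**Scores.** Fix $i$. Working backwards in time, we define forecasts $f_x(a)$ and $g_x(a)$ of the number of queries $(i,a)$ to which a state will lead.

Let $f_x(a)=f_{\bar x}(a)$ be the number of queries $(i,a)$ attached to $x$ and $\bar x$, plus the values $g_\cdot(a)$ at the next sites of their two nodes. A missing site contributes zero. Thus $f_x(a)$ is a function of $(s_x,s_{\bar x},Z)$. Put
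$$g_x(a)=\mathbf 1\{x\text{ informed about }(i,a)\}\;\mathbb E\big[f_x(a)\,\mathbf 1\{\bar x\text{ not informed about }(i,a)\}\bigm|s_x,Z\big].$$
For a node $v$, let $f_v(a)$ be the number of queries $(i,a)$ attached to its input, plus $g_\cdot(a)$ at its first site.

Just before step $t$, let $G_t(a)$ be the number of queries $(i,a)$ so far, plus the sum of $g_\cdot(a)$ over the next sites of all nodes. Step $t$ adds $f_x-g_x-g_{\bar x}$ to $G_t$ for each matched edge.

An edge has at most one end that is informed while the other is not. Hence $\mathbb E\sum_aG_t(a)$ is nondecreasing in $t$. Its final value is at most $n^3$. So $\mathbb E\sum_af(a)$, summed over the inputs or over the matched edges of any one step, is at most $n^3$. There are at most $n^2$ steps.

Let $J$ be the sum of $f(X_i)$ over all tests $i$ and all inputs and matched edges that are not sharp for $i$. Condition each term on $Z$ and on the input or the two states. Each contributing value of $X_i$ then has probability below $M^{-1/4}$. With $\eta=M^{-1/8}$, we get
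$$\mathbb EJ\le N(n^2+1)n^3M^{-1/4}\le\eta.\tag{5}$$

List the matched edges of each step in an independent uniformly random order, common to all tests. The *score* $W_i$ starts at $\eta$. If $i$ survives (D1), add $\sum_vf_v(X_i)$ to it. In each step in which $i$ is live, do the following.

1. Go in order through the matched edges that have an informed end. If both ends are informed, freeze the score. If only $x$ is informed, add
$$d_{x,i}=f_x(X_i)\,\mathbf 1\{\bar x\text{ not informed about }i\}-g_x(X_i).$$
2. Add $f_x(X_i)$ for each matched edge $x\bar x$ that has no informed end and is not sharp.

The score is also frozen when $i$ is discarded, and as soon as $W_i\ge1$. In the latter case we say that $i$ *wins*. A frozen score never changes.

Before step $t$, an unfrozen score equals $\eta+G_t(X_i)$, and the same holds after the last step. This has two consequences. First, scores never fall below $\eta$, and an unfrozen score is at least $\eta+g_x(X_i)$ when the edge of $x$ is reached. Second,
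$$\text{if }(i,X_i)\text{ is queried, then }i\text{ wins or is discarded.}\tag{6}$$

**Scores hardly help to predict partners.** The *label* $Y_x$ lists the live tests $i$ for which $x$ is marked, each with its $X_i$. If $x$ is informed about $i$, the entry also records the score just before the edge of $x$ is reached. It does so either as "frozen" or as a number rounded up to a multiple of $1/M$.

An entry takes $O(b)$ bits, so $H(Y_x)=O(b)(1+\mathbb E|Y_x|)$, where $|Y_x|$ is the number of entries. Let $C_x=(Z,s_x,Y_x)$. Let $P_x$ be the law of $s_{\bar x}$ given $C_x$, and $Q_x$ its law given $(Z,s_x)$.

**Lemma 4.** $\displaystyle\Delta:=\sum_x\mathbb E\,\mathrm{Hel}(P_x,Q_x)=O(\sigma\Lambda+b\varepsilon N).$

*Proof.* Fix a side $A$ of step $t$, and let $O=O_{A'}$ for the opposite side $A'$. The order of the edges induces a uniform order on $A$ that is independent of $\omega$. For $x\in A$, choose $y$ uniformly among $x$ and the sites of $A$ after it. We compare four laws with the same first marginal:
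$$(C_x,s_{\bar x}),\qquad(C_x,s_{\bar y}),\qquad(C_x,O),\qquad(C_x,O^*).$$
Here $O^*$ is drawn afresh from the law of $O$ given $Z$.

*First and second.* Condition on $\mathcal F_t$, the orders in earlier steps, the order on $A$, and the partners of the sites before $x$. This determines $C_x$ and all states in step $t$. It leaves $\bar y$ uniform on the unused sites of $A'$. By the chain rule, the expected divergences of $\bar x$ from this uniform law sum over $x\in A$ to $\kappa_t$. So the values of Hel between the first two laws sum to at most $\kappa_t$.

*Second and third.* Fix $\omega$ and the orders in earlier steps. Let $E_x\subseteq A$ consist of $x$ and the sites whose matched edge has an end informed about a test listed in $Y_x$. This set is determined by $\omega$. Moreover, $C_x$ depends on the order on $A$ only through the relative order of $E_x$.

Given that relative order, $y$ is equally likely to be any site outside $E_x$. Its total variation distance from uniform is therefore at most the conditional probability that $y\in E_x$, plus $|E_x|/n_t$.

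Averaged over the order, $y=x$ has probability at most $(1+\ln n)/n_t$, and every other site has probability at most $1/n_t$. So the average distance is at most $(\ln n+2|E_x|)/n_t$. Since
$$\sum_{x\in A}|E_x|\le n_t+\sum_{i\text{ live}}m_t(i)^2,$$
(4) shows that the values of Hel sum to $O\big(\log n+\mathbb E\sum_{i\text{ live}}\ell_t(i)\big)$.

*Third and fourth.* By Lemma 3, Hel is at most
$$I(O;s_x,Y_x\mid Z)\le(\sigma+H(Y_x))/\sqrt{n_t}.$$
The sum over $x\in A$ is $O\big(\sigma\sqrt{n_t}+b\,\mathbb E\sum_{i\text{ live}}\ell_t(i)\big)$.

Now sum over all sides, using (3), (4) and the triangle inequality. This gives
$$\sum_x\mathbb E\,\mathrm{Hel}\big(P_x,\operatorname{law}(O\mid Z)\big)=O(\sigma\Lambda+b\varepsilon N).$$
As $Q_x=\mathbb E[P_x\mid Z,s_x]$, convexity gives the same bound with $Q_x$ in place of $P_x$. One more triangle inequality finishes the proof. ∎

**Sudden gains of knowledge.**

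**Lemma 5.** *The expected number $D$ of discarded tests satisfies*
$$D=O\big(\sigma\Lambda/\varepsilon+k\sigma\Lambda+(\sigma/k+kb\varepsilon)N\big).$$

*Proof.* Rule (D1) discards $O(\sigma\Lambda)$ tests in expectation, by Lemma 2(b) with $U=Z$.

For the other rules, let $U$ consist of $Z$ and a random set of sites with their states. Let $\mathcal L_i$ contain each $a$ such that one of these sites is informed about $(i,a)$, or an edge between two of them is sharp for $(i,a)$. These lists are determined by $U$ and have size at most $2n^2M^{1/2}+n^3M^{1/4}\le M^{3/2}$. If the set has expected size $r$, then $H(U)=O(\sigma(\Lambda+r))$, and Lemma 2(a) gives
$$\mathbb E\,\#\{i:X_i\in\mathcal L_i\}=O(\sigma(\Lambda+r)).\tag{7}$$

*Rule (D2).* Sample each site of step $t$ independently with probability $n_t^{-1/2}$, so that $r\le2\Lambda$. Given $\omega$, we claim that the sample from step $t$ puts $X_i$ in $\mathcal L_i$ with probability $\Omega(\min\{1,\ell_t(i)\})$.

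One side contains at least half of the marked sites. One of these is sampled with probability at least $1-\exp(-m_t(i)/(2\sqrt{n_t}))$. If it is not informed, then with probability at least $1-1/e$ the independent sample on the other side completes one of its sharp edges.

Next, the number $\xi$ of light edges with both ends sampled has mean $\mu=\lambda_t(i)/n_t$. Every site lies on fewer than $\sqrt{n_t}$ light edges, so $\mathbb E\xi^2\le\mu^2+3\mu$. Hence $\mathbb P(\xi>0)\ge\mu/(\mu+3)$. The two estimates prove the claim.

The steps are sampled independently. So a test discarded by (D2) has $X_i\in\mathcal L_i$ with probability $\Omega(\varepsilon)$. By (7), there are $O(\sigma\Lambda/\varepsilon)$ such tests in expectation.

*Rules (D3) and (D4).* Charge each test discarded by these rules to the responsible site or to one responsible edge. At most $N/k$ sites and edges receive more than $k$ charges. Apply (7) to these sites and the ends of these edges. It shows that they account for $O(\sigma\Lambda+\sigma N/k)$ tests in expectation, including all those discarded by (D3).

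The remaining tests number at most $k$ times the number of matched edges that are an accident for some live test. We count these edges in two groups.

First, let $R_t$ be the set of edges that, for some live test, are light or have two informed ends. It is determined by $\mathcal F_t$, and $\sum_t|R_t|/n_t\le\varepsilon N$ by (4). A uniform bijection contains $j$ given edges with probability at most $(e/n_t)^j$. Under the uniform law we therefore have
$$\mathbb E\,2^{|\pi_t\cap R_t|}\le(1+e/n_t)^{|R_t|}.$$
By (1) and (3), the true expectation of $\sum_t|\pi_t\cap R_t|$ is $O(\sigma\Lambda+\varepsilon N)$.

Second, every other accident is sharp for a live test $i$ and has an end $x$ that is marked but not informed. Then $(i,X_i)$ is listed in $Y_x$. For any $(i,a)$,
$$\mathbb P(X_i=a\mid s_x,Z)=\mathbb E_{Q_x}\mathbb P(X_i=a\mid s_x,s_{\bar x},Z).$$
If $x$ is not informed about $(i,a)$, Markov's inequality shows that its matched edge is sharp for $(i,a)$ with $Q_x$-probability at most $M^{-1/4}$.

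Given $C_x$, take the union of these events over the entries of $Y_x$ about which $x$ is not informed. By (2), its $P_x$-probability is at most $2NM^{-1/4}+2\,\mathrm{Hel}(P_x,Q_x)$. So the second group has at most $1+2\Delta$ edges in expectation. Lemma 4 completes the proof. ∎

**Gradual gains of knowledge.**

**Lemma 6.** *The expected number of winning tests is $O(k\Delta+D+1)$.*

*Proof.* Let $\Phi(w)=\min\{w,1\}^\alpha$, where $\alpha=1/\ln(1/\eta)\le1/2$. On $[\eta,\infty)$, the function $\Phi$ takes values in $[1/e,1]$ and is $(1/\eta)$-Lipschitz, and $\Phi^2$ is concave.

Condition on $C_x$. Let $i$ be a live, unfrozen test about which $x$ is informed, and let $w$ be its recorded score. Both $w$ and $X_i$ are now fixed, so $d_{x,i}$ is a function of $s_{\bar x}$ alone. It satisfies $w+d_{x,i}\ge\eta$, and the definition of $g_x$ gives $\mathbb E_{Q_x}d_{x,i}=0$.

Put $\psi=\Phi(w+d_{x,i})/\Phi(w)$ and $V=\mathbb E_{Q_x}(\psi-1)^2$. Jensen's inequality gives $\mathbb E_{Q_x}\psi^2\le1$, which means that $\mathbb E_{Q_x}(\psi-1)\le-V/2$. Since $|\psi-1|\le2$, inequality (2) gives
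$$\mathbb E_{P_x}(\psi-1)\le-\frac V2+2\,\mathrm{Hel}(P_x,Q_x)+2\sqrt{V\,\mathrm{Hel}(P_x,Q_x)}\le4\,\mathrm{Hel}(P_x,Q_x).$$

By (D3), each site has at most $k$ such tests. Multiply by $\Phi(w)\le1$ and sum over all these pairs $(x,i)$. Undoing the rounding costs at most $2/(\eta M)$ for each of at most $n^3$ terms. Thus, with $W_i$ taken just before the edge of $x$,
$$\mathbb E\sum_{x,i}\big[\Phi(W_i+d_{x,i})-\Phi(W_i)\big]\le4k\Delta+1.$$

This sum contains every change of $\Phi(W_i)$ made in part 1 of a step. Its only other terms come from an edge with two informed ends. Each test has at most two such terms, each at least $-1$, and it is then discarded. All other additions to the scores total at most $J$. By (5),
$$\mathbb E\sum_i\big[\Phi(W_i^{\rm final})-1/e\big]\le4k\Delta+2D+2.$$
Every summand is nonnegative, and a winning test contributes $1-1/e$. ∎

*Proof of Proposition 1.* By (6) and Lemmas 4–6, there is an absolute constant $C\ge1$ with
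$$N/4\le C\big(\sigma\Lambda/\varepsilon+k\sigma\Lambda+(\sigma/k+kb\varepsilon)N\big).$$
Take $k=\lceil16C\sigma\rceil$ and $\varepsilon=1/(16Ckb)$. The terms in $N$ on the right total at most $N/8$, and the others are $O(\sigma^2b\Lambda)$. ∎

### 5.3 Computation Time in the Fixed Model

*Proof of Theorem 3.* For the upper bound, broadcast the $2K-1$ values one after another, children before parents. A push broadcast reaches all nodes in $O(\log n)$ slots with probability $1-O(n^{-2})$ [14].

For the lower bound, assume $1\le T\le n$. By Lemma 1, fix the shared random string so that at least $N/3$ of the queries $(i,X_i)$ are made in expectation.

**Mock observations.** The *observation* of $v$ in a slot consists of its target and of the other nodes that contacted it, with their packets. A *mock observation* consists of a uniform node and a random set of nodes, with the packets that they really sent in that slot. The set contains each node independently with probability $1/n$. After deleting $v$ from the set, a mock observation has the same law as the observation of $v$, given the past.

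Draw two independent mock observations for each slot, and let $Z$ now denote all of them. Then $H(Z)=O(TB)$.

Fix $i$ and $v=\phi(i)$. Run $v$ on its true history through slot $t$. In each later slot, give it one of the two mock observations, chosen by a fair coin. On an impossible history, let it make no further queries. Let $q_{i,t}(a)$ be the probability, over the coins, that it ever queries $(i,a)$.

Then $q_{i,T}(X_i)$ indicates whether $(i,X_i)$ is really queried. Also, $q_{i,0}$ is determined by $Z$ and the input of $v$, and $\sum_aq_{i,0}(a)\le n^2$. Applying Lemma 2(b) to the lists $\{a:q_{i,0}(a)\ge1/n\}$ gives
$$\sum_i\mathbb E\,q_{i,0}(X_i)=O(TB).\tag{8}$$

**One slot.** Condition on $X$, the targets before slot $t$, and the mock observations after slot $t$. Let $P_v$ and $Q_v$ be the conditional laws of the real and a mock observation of $v$ in slot $t$.

There is a function $f$ with values in $[0,1]$ such that $q_{i,t}(X_i)$ is $f$ of the real observation, and $q_{i,t-1}(X_i)$ is the average of $f$ over the two mock ones. Let $\Psi(p)=2p-p^2$ and $V=\operatorname{Var}_{Q_v}f$. Then
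$$\mathbb E\,\Psi(q_{i,t-1}(X_i))=\mathbb E_{Q_v}\Psi(f)+V/2.$$
Applying (2) to $\Psi(f)-\Psi(\mathbb E_{Q_v}f)$ gives
$$\begin{aligned}\mathbb E\big[\Psi(q_{i,t}(X_i))-\Psi(q_{i,t-1}(X_i))\big]&\le\mathrm{Hel}(P_v,Q_v)+4\sqrt{V\,\mathrm{Hel}(P_v,Q_v)}-V/2\\&\le9\,\mathrm{KL}(P_v\|Q_v).\end{aligned}\tag{9}$$

**Summing over nodes.** We claim that $\sum_v\mathrm{KL}(P_v\|Q_v)$ is at most four times the divergence from uniform of the conditional law of all targets in slot $t$. This is a subadditivity inequality of the kind in [15].

Expose the targets one at a time. Let $p$ be the conditional law of the next one, and $\delta$ its divergence from uniform. Its sender sees the whole target, which contributes $\delta$. Every other node $v$ sees only whether the target is $v$. By $\ln z\le z-1$ and Pinsker's inequality,
$$\sum_v\mathrm{KL}\big(\mathrm{Ber}(p_v)\,\|\,\mathrm{Ber}(1/n)\big)\le\delta+2\sum_v(p_v-1/n)^2\le\delta+\Big(\sum_v|p_v-1/n|\Big)^2\le3\delta.$$
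The chain rule and convexity prove the claim.

As in (3), the expected divergences of the targets sum over all slots to at most $H(Z)$. Since $\phi$ is one-to-one, summing (9) and using (8) gives $N/3\le36H(Z)+O(TB)=O(TB)$. ∎

### 5.4 Analysis of the Algorithms

In both proofs we first suppose that every waiting packet is sent, and then check that the allotted slots suffice with high probability.

*Proof of Theorem 2.* After each stage there are $O(n\sqrt{\log n})$ copies, at independent uniform nodes. By Chernoff's bound, with high probability no node holds more than $O(\log n)$ of them after any stage. This justifies the stage length and the memory bound. Each batch takes $O(\log^2n)$ slots.

After the last stage, with probability $1-O(n^{-3})$ the copies of a given operand occupy at least $2^{r-1}$ nodes. All copies of its partner then miss these nodes with probability at most $\exp(-4^r/(2n))\le n^{-8}$. So with high probability every test is queried, and a flag, if raised, reaches the sink [14]. ∎

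*Proof of Theorem 4.* By Markov's inequality, two independent walks of $\lceil2t_I\rceil$ steps intersect with probability at least $1/2$, whatever their starting points. Two walks of $L$ steps therefore fail to intersect with probability at most $n^{-3}$.

The two operands of an operation travel on the walks of different leaves. So with high probability every operation is performed, and every empty packet picks up the final value.

The transition matrix is doubly stochastic. Hence the expected number of these packets that end at the sink is at least $3\ln n$. By independence, none does so with probability at most $n^{-3}$.

For the same reason, the number of walks at a given node and step is a sum of independent indicators with mean $O(\log n)$. There are $2(h+1)L$ steps, which is polynomial in $n$, so with high probability all these numbers are $O(\log n)$. Each step then fits in its slots, and a node stores $O(L\log n)$ copies at a time. ∎

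## 6 Conclusion and Future Work

On the complete graph with short messages, gossip needs polynomial time to evaluate any schema with black-box operations on $\Theta(n)$ operands. With polylogarithmic memory, the pair test takes $\tilde\Theta(1+N/\sqrt n)$ slots, so coding gains at most logarithmic factors over copying.

**Future work: General schemas.** Our bounds for general schemas in the flexible model do not meet. For shallow schemas with $K=\Theta(n)$, short messages and unlimited memory, the exponent lies between $1/6$ and $1/2$. We expect $1/2$. Our proof loses because it allows one biased contact to affect all $k$ tests about which a node is informed.

**Future work: Explicit operations and streams.** The lower bounds use the fact that some node must query the true operands. They do not cover algorithms that exploit the algebra of a particular function, such as an inner product. We have also treated only one evaluation. The corresponding bound on the rate for a stream of operands is not proved here.
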